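\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1 (restated)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MM}{\mathscr{M}(\mathcal{G})}
\newcommand{\NN}{\mathscr{N}(\mathcal{G})}
\newcommand{\PA}{\mathit{PA}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Canonical Structural Causal Models from Sampling and Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the canonical representation theorem of Zhang, Tian and Bareinboim. The theorem says that, when observed domains are finite, all counterfactual distributions of a structural causal model are reproduced by a model with the same diagram in which each unobserved variable has a prescribed finite number of states. Earlier proofs discretize the unobserved variables exactly and one at a time. They rely on Fubini's theorem and on the theorem that the mean of a random vector lies in the convex hull of its values, even when that hull is not closed. We show that both can be avoided. We sample all unobserved variables at once, discard redundant samples by linear algebra, and remove the sampling error by observing that only finitely many tables of structural functions can remain. The proof is self-contained and yields the original cardinalities.
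\end{abstract}

\section{Introduction}

This paper concerns the number of unobserved states that a causal model needs in order to answer every counterfactual question about finitely many categorical variables. One may ask, for example, whether a patient who recovered under treatment would also have recovered without it. Data and a causal diagram seldom determine the probability of such an event, so one looks for its range over all models that agree with them. The unobserved variables of these models live in arbitrary probability spaces, and the range becomes a finite-dimensional problem only after those spaces are replaced by finite ones.

\citet{balke94} made this replacement for instrumental variables, by grouping together unobserved values that induce the same response functions. \citet{evans18} extended the idea to a larger class of diagrams. \citet{rosset18} used convex geometry to obtain finite hidden variables in arbitrary networks of independent sources. Building on these works, \citet{zhang21} treated all counterfactual distributions in all diagrams, with an explicit number of states for each unobserved variable. Their theorem underlies current work on causal bounds, such as \citet{bellot26}.

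The hard step in these general proofs is the passage from a continuous variable to a finite one with no error at all. Our aim is to show that this step can be skipped, because an approximate passage is enough. The proof has three parts. (1) Drawing $n$ values of every unobserved variable gives a finite model whose error tends to zero as $n$ grows. (2) A finite model can be pruned to the prescribed size, whatever $n$ is, with no further error. (3) Models of the prescribed size form a compact family, so one of them has error zero. Appendix~A contains the whole argument. Its only tools are a covariance bound, linear dependence and the Bolzano--Weierstrass theorem.

\subsection{Preliminaries}

Our setting and notation follow \citet{zhang21}; see also \citet[Ch.~7]{pearl00}. The domain of a variable $X$ is $\Omega_X$, bold letters stand for sets of variables, and $\I[\cdot]$ is the indicator of an event.

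A \emph{causal diagram} $\G$ is a finite directed acyclic graph on endogenous variables $\bs V$ and parentless exogenous variables $\bs U$. We put $m=|\bs U|$. Each $V\in\bs V$ has endogenous parents $\PA_V$, exogenous parents $U_V$, and a fixed nonempty finite domain $\Omega_V$.

A \emph{structural causal model} (SCM) $M$ compatible with $\G$ consists of a probability space $(\Omega_U,\mathcal F_U,P_U)$ for each $U\in\bs U$ and a measurable function $f_V:\Omega_{\PA_V}\times\Omega_{U_V}\to\Omega_V$ for each $V\in\bs V$. As usual, $f_V$ need not vary with all its arguments. The exogenous variables are independent, so their joint distribution $P$ is the product of the $P_U$. Nothing else is assumed about their spaces. We write $\MM$ for the class of these SCMs.

Given $\bs U=\bs u$ and an intervention $\mathrm{do}(\bs x)$ on $\bs X\subseteq\bs V$, the \emph{potential responses} are computed along a topological order by
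\begin{equation}\label{eq:response}
Y_{\bs x}(\bs u)=
\begin{cases}
\text{the value that $\bs x$ assigns to $Y$} & \text{if } Y\in\bs X,\\
f_Y\big((\PA_Y)_{\bs x}(\bs u),\,u_Y\big) & \text{otherwise.}
\end{cases}
\end{equation}
We write $\bs P^*_M$ for the collection of all joint distributions $P(\bs Y_{\bs x},\dots,\bs Z_{\bs w})$ of potential responses in $M$. It includes the observational and interventional distributions.

\section{Finite Representation of Counterfactual Distributions}

We first state the theorem and compare its proofs, and then recall its consequence for counterfactual bounds.

\subsection{The Canonical Family}

The number of states given to an exogenous variable depends on its confounded component \citep{tian02}.

\begin{definition}\label{def:component}
Call two exogenous variables adjacent if they have a common child. The \emph{c-component} $\bs C(U)$ is the set of all children of exogenous variables that can be reached from $U$ in zero or more adjacency steps.
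\end{definition}

\begin{definition}\label{def:canonical}
Let $H_V$ be the set of all functions from $\Omega_{\PA_V}$ to $\Omega_V$, and put
\[
d_U=\prod_{V\in\bs C(U)}|H_V|.
\]
An SCM is \emph{finite} if every $\Omega_U$ is a finite set with all subsets measurable. It is \emph{canonical} if, in addition, $|\Omega_U|=d_U$ for every $U$. States of probability zero are allowed. The canonical members of $\MM$ form the class $\NN$.
\end{definition}

\begin{theorem}[{\citealp[Thm.~1]{zhang21}}]\label{thm:main}
For every causal diagram $\G$,
\[
\{\bs P^*_M : M\in\MM\}=\{\bs P^*_N : N\in\NN\}.
\]
\end{theorem}

For an illustration, take the triangle model of \citet{rosset18}, where $U_1,U_2,U_3$ are uniform on $(0,1)$ and
\begin{equation}\label{eq:triangle}
X=\I[U_1<U_2],\qquad Y=\I[U_2<U_3],\qquad Z=\I[U_3<U_1].
\end{equation}
No two values of $U_1$ make $X$ respond to $U_2$ in the same way, so grouping equivalent values achieves nothing. Theorem~\ref{thm:main} nevertheless shows that $2\cdot2\cdot2=8$ states for each exogenous variable suffice.

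\paragraph{Related work}
The shortest earlier proof that we know is the argument of \citet[Prop.~2 and App.~A]{rosset18} applied to response functions, which is the route of \citet[App.~A.1--A.2]{zhang21}. \citet{fraser20} and \citet{becsi26} adapt the same argument to other settings. It treats each exogenous variable $U$ in turn, in three steps.
\begin{enumerate}
\item[(i)] Fubini's theorem expresses the law of interest as an integral of the laws $q_u$ obtained by holding $U$ at $u$.
\item[(ii)] A barycenter theorem replaces the integral by an exactly equal finite mixture of the $q_u$.
\item[(iii)] Carath\'eodory's theorem reduces the number of terms in the mixture.
\end{enumerate}
The difficulty lies in (ii). The set of all $q_u$ need not be closed, so approximating the integral by sums does not prove it. Rosset et al.\ give it a separate proof by induction on the dimension, splitting the measure along a hyperplane and shearing the pieces. Zhang et al.\ import it from \citet{blackwell54} and \citet{rubin58}.

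Our proof has neither (i) nor (ii). It never conditions on a continuous variable, and it uses no convexity beyond finite mixtures. The saving comes from reversing the order of two facts. Rosset et al.\ deduce from finite cardinality that the set of achievable laws is closed. We start from the closedness of the \emph{canonical} family, which is immediate, and deduce finite cardinality. The sampled points never have to converge, since they enter the model only through finitely many possible function tables.

The individual ingredients are known. Response functions (Lemma~\ref{lem:response}) are due to \citet{balke94}. The array of copies in Lemma~\ref{lem:sample} is that of the inflation technique, for which \citet{navascues20} obtain an error of the same order, and the covariance count is the standard one for U-statistics \citep{hoeffding48}. Lemma~\ref{lem:prune} is step (iii) of the earlier proofs: it is the usual elimination argument for the theorem of \citet{caratheodory11}, which we write out in full. Reducing finite alphabets first and then appealing to closedness is also a method of network information theory \citep{gohari12}. Our contribution is to combine these into a proof of Theorem~\ref{thm:main} that needs no barycenter theorem. We have not found this proof in the literature.

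\subsection{Tight Counterfactual Bounds}

Suppose that some observational and interventional distributions are given, and that at least one SCM in $\MM$ generates them. These data and any counterfactual probability can be read off $\bs P^*_M$. By Theorem~\ref{thm:main}, the range of that probability over the SCMs fitting the data is unchanged if $\MM$ is replaced by $\NN$. This recovers the tightness of the polynomial program in \citet[Thm.~2]{zhang21}. Both ends of the range are attained, because for each of the finitely many choices of structural functions one optimizes a polynomial over a compact set.

\section{Conclusion}

We proved the canonical representation theorem for arbitrary diagrams and arbitrary exogenous probability spaces, with the original numbers of states. Sampling makes the exogenous domains finite, pruning bounds their size independently of the accuracy, and compactness makes the representation exact.

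\appendix
\section{From Arbitrary to Canonical Structural Causal Models}

This appendix proves Theorem~\ref{thm:main}. Appendix~A.1 encodes all counterfactual distributions in one probability vector. Appendix~A.2 approximates this vector by a finite SCM, Appendix~A.3 makes that SCM canonical, and Appendix~A.4 passes to the limit. All SCMs below are compatible with the same diagram $\G$.

\subsection{Response Laws}

The \emph{response function} of $V$ is $R_V=f_V(\cdot,u_V)\in H_V$. Together these form a random element $\bs R(\bs u)=(R_V)_{V\in\bs V}$ of the finite set $\prod_V H_V$. We call its distribution $p_M(\bs r)=P(\bs R=\bs r)$ the \emph{response law} of $M$.

\begin{lemma}\label{lem:response}
If $p_M=p_N$, then $\bs P^*_M=\bs P^*_N$.
\end{lemma}

\begin{proof}
The second case of Eq.~\eqref{eq:response} reads $Y_{\bs x}=R_Y((\PA_Y)_{\bs x})$. Hence all potential responses are computed from $\bs R$ by a rule that is the same in every SCM.
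\end{proof}

\subsection{Sampling Exogenous Domains}

\begin{lemma}\label{lem:sample}
For every SCM $M$ and every $n\ge1$, some finite SCM $\hat M$ satisfies $\|p_{\hat M}-p_M\|_2^2\le m/n$.
\end{lemma}

\begin{proof}
For each $U$, draw $n$ values $\xi_U^1,\dots,\xi_U^n$ from $P_U$, all $mn$ draws being independent. Given the draws, let $\hat M$ be the finite SCM in which each $U$ is a uniform index $k_U\in\{1,\dots,n\}$, and each $f_V$ reads $\xi_U^{k_U}$ in place of $u$. Fix $\bs r$. Then
\[
p_{\hat M}(\bs r)=\frac1{n^m}\sum_{\bs k}I_{\bs k},
\qquad\text{where}\quad
I_{\bs k}=\I\big[\bs R\big((\xi_U^{k_U})_{U\in\bs U}\big)=\bs r\big].
\]
Each tuple $(\xi_U^{k_U})_U$ has distribution $P$, so $\E I_{\bs k}=p_M(\bs r)$. If $\bs k$ and $\bs l$ differ in every coordinate, then $I_{\bs k}$ and $I_{\bs l}$ use disjoint draws and are independent. The other pairs make up a fraction at most $m/n$ of all pairs, and for them $\operatorname{Cov}(I_{\bs k},I_{\bs l})\le\E I_{\bs k}=p_M(\bs r)$. Therefore
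\[
\E\big(p_{\hat M}(\bs r)-p_M(\bs r)\big)^2
=\frac1{n^{2m}}\sum_{\bs k,\bs l}\operatorname{Cov}(I_{\bs k},I_{\bs l})
\le\frac mn\,p_M(\bs r).
\]
Summing over $\bs r$ gives $\E\|p_{\hat M}-p_M\|_2^2\le m/n$, so some outcome of the draws meets the bound.
\end{proof}

In the model of Eq.~\eqref{eq:triangle}, this step turns the three comparisons into three binary tables of size $n\times n$. The next step cuts them down to size $8\times8$.

\subsection{Pruning Exogenous Domains}

\begin{lemma}\label{lem:prune}
Every finite SCM has the same response law as some canonical SCM.
\end{lemma}

\begin{proof}
Suppose that some $U$ has more than $d_U$ states, with probabilities $\theta_u$. Let $q_u$ be the response law when $U$ is held at $u$. By independence, the response law of the model is $\sum_u\theta_uq_u$, and the $q_u$ do not depend on $\theta$.

Put $\bs C=\bs C(U)$. By Definition~\ref{def:component}, no exogenous variable has children both inside and outside $\bs C$, and $U$ has none outside. So $\bs R_{\bs V\setminus\bs C}$ is independent of $(U,\bs R_{\bs C})$, and
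\[
q_u(\bs r)=q_u(\bs r_{\bs C})\,P(\bs r_{\bs V\setminus\bs C}).
\]
The last factor does not involve $u$, and $\bs r_{\bs C}$ takes $d_U$ values. Thus the $q_u$ lie in a space of dimension at most $d_U$, and $\sum_u\lambda_uq_u=0$ for some $\lambda\ne0$. Summing the entries gives $\sum_u\lambda_u=0$, so some $\lambda_u$ is positive. With $t=\min\{\theta_u/\lambda_u:\lambda_u>0\}$, the vector $\theta-t\lambda$ is a probability vector that has a zero entry and yields the same response law as $\theta$. Use it in place of $\theta$ and delete a state of probability zero.

Repeat until $|\Omega_U|\le d_U$ for every $U$. Then add zero-probability copies of existing states until $|\Omega_U|=d_U$.
\end{proof}

\subsection{Passing to the Limit}

\begin{restated}
For every causal diagram $\G$,
\[
\{\bs P^*_M : M\in\MM\}=\{\bs P^*_N : N\in\NN\}.
\]
\end{restated}

\begin{proof}
One inclusion holds because $\NN\subseteq\MM$. For the other, let $M\in\MM$. Lemmas~\ref{lem:sample} and~\ref{lem:prune} give canonical SCMs $N_1,N_2,\dots$ with $p_{N_n}\to p_M$. Label the states of each $U$ by $1,\dots,d_U$. There are only finitely many choices of structural functions on these domains, and the exogenous probabilities lie in a compact product of simplices. So along a subsequence the structural functions stay the same and the probabilities converge.

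Let $N\in\NN$ have these functions and the limiting probabilities. For fixed structural functions, the response law
\[
p(\bs r)=\sum_{\bs u}\I[\bs R(\bs u)=\bs r]\prod_{U\in\bs U}P_U(u)
\]
is a polynomial in the exogenous probabilities. Hence $p_N=\lim p_{N_n}=p_M$, and Lemma~\ref{lem:response} gives $\bs P^*_N=\bs P^*_M$.
\end{proof}

The proof also keeps the original mechanisms, as the earlier proofs do. The states of each $N_n$ stand for points of the original domains, and its structural functions are those of $M$ evaluated at these points. Since $N$ shares its functions with some $N_n$, it arises from $M$ by replacing each $P_U$ with a distribution on at most $d_U$ points of $\Omega_U$.

\end{document}
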